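\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\problem}[3]{\begin{quote}\noindent\textsc{#1}:\\
\begin{tabular}{rp{0.68\textwidth}}
\textit{Instance:}&#2\\ \textit{Question:}&#3
\end{tabular}\end{quote}}
\newcommand{\PIP}{\textsc{PI with Large Patterns}}
\newcommand{\VC}{\textsc{Vertex Cover}}
\newcommand{\Yes}{\textsc{Yes}}
\newcommand{\No}{\textsc{No}}
\DeclareMathOperator{\wild}{wild}
\DeclareMathOperator{\diff}{diff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\comp}{comp}

\title{Separating Sets of Strings by $k$ Patterns with a Fixed Number of Wildcards is Single-Exponential in $k$}
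\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of finding $k$ patterns, each with at most $r$ wildcards, that together match every string of one set and no string of another. We ask whether the cost per pattern can be bounded in terms of $r$ alone, with no bound on the alphabet or on the length of the strings. It can: we give a deterministic algorithm with running time $2^{O(2^r r\log(2r)\,k)}$ times a polynomial. We also show that the doubly exponential base is necessary. Under the Exponential Time Hypothesis there is a constant $\gamma>0$ such that for no fixed $r\ge 11$ can the problem be solved in time $2^{\gamma 2^r r^{-3/2}k}$ times a polynomial. As a special case of the algorithm, covering points by $k$ axis-parallel lines takes time $2^{O(k)}$ times a polynomial, with constants that do not depend on the dimension.
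\end{abstract}

\section{Introduction}

Lancia, Mathieson and Moscato~\cite{LMM} introduced \textsc{Pattern Identification}, the problem of separating two sets of strings by a few patterns with wildcards, and classified it under many parameters. One of their algorithms finds $k$ patterns for strings of length $n$ in time $2^{nk}$ times a polynomial. Each pattern thus costs a factor $2^n$, which pays for guessing where its wildcards are. They also define a variant in which a pattern has at most $r$ wildcards. In this paper we ask what one pattern costs in that variant. The question can be read in two ways:
\begin{enumerate}
\item as a question about nearly fully specified descriptions of long strings, and
\item as a question about covering points by axis-parallel flats in high dimension.
\end{enumerate}

\subsection{The Central Problem}

Formal definitions are in Section~\ref{sec:prelims}. An instance $I$ of \PIP{} consists of two sets $G$ and $B$ of strings of length $n$ over an alphabet $\Sigma$, and integers $k$ and $r$. We must cover $G$ by at most $k$ patterns, none of which matches a string of $B$ or has more than $r$ wildcards. Both $n$ and $\Sigma$ are part of the input.

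For fixed $r$, let $c_r$ be the infimum of all $c$ such that the problem can be decided deterministically in time $c^k|I|^{O(1)}$. Is $c_r$ finite? If so, how does it grow with $r$? The bound $2^{nk}$ might suggest that the answer is $2^{O(r)}$.

\subsection{Schemata with Few Free Positions}

The bound on the wildcards is motivated in~\cite{LMM} by multiparent recombination. A schema that is nearly fully specified passes most of the information in its parents on to the offspring. In this setting $r$ is small and $n$ is large, so guessing the wildcards among all $n$ positions is wasteful.

For a small alphabet there is an easy alternative. A \Yes{} instance has $|G|\le k|\Sigma|^r$, so dynamic programming over the subsets of $G$ takes time $2^{O(|\Sigma|^rk)}|I|^{O(1)}$. The difficulty appears when the strings are long and the alphabet is also large.

\subsection{Covering by Axis-Parallel Flats}

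If the symbols are numbers, a pattern with $r$ wildcards is an axis-parallel flat of dimension $r$. The case $r=1$, $B=\emptyset$ asks whether a set of points lies on $k$ axis-parallel lines. Even here, in every earlier bound that we know of, the base of the exponential grows with the dimension, with the number of coordinate values, or with $k$.

\subsection{Our Contribution}

We show that $c_r$ is finite for every $r$. Assuming the Exponential Time Hypothesis (ETH), we determine $\log c_r$ up to a factor polynomial in $r$:
\[
\Omega\big(2^r/r^{3/2}\big)\;\le\;\log_2 c_r\;\le\;O\big(2^r r\log r\big)\qquad(r\to\infty).
\]
The upper bound is unconditional. The lower bound holds already for strings whose length depends only on $r$, but it uses an alphabet and a set $B$ that grow with the input. Table~\ref{tab:results} compares the bounds.

\begin{table}[t]
\centering
\begin{tabular}{@{}lll@{}}\toprule
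Running time & Status & Source\\ \midrule
$2^{nk}$ & achievable & \cite{LMM}\\
$2^{O(|\Sigma|^rk)}$ & achievable & dynamic programming\\
$k^{(r+1)k}$ & achievable & the method of \cite{LM}\\
$2^{O(2^r r\log(2r)\,k)}$ & achievable & Theorem~\ref{thm:alg}\\
$2^{\gamma 2^r r^{-3/2}k}$ & impossible under ETH, for each $r\ge11$ & Theorem~\ref{thm:hard}\\ \bottomrule
\end{tabular}
\caption{Running times for \PIP{}, omitting polynomial factors. Here $k$ is the number of patterns, $r$ bounds the wildcards in each, $n$ is the string length and $\gamma>0$ is an absolute constant.}
\label{tab:results}
\end{table}

The algorithm divides $G$ into two parts that are covered by a balanced division of the unknown solution. It projects the strings to a line and cuts at the image of one of them. Only strings that land near the cut are in doubt. A pattern at Hamming distance $D$ from the chosen string lands there with probability $O(r/\sqrt D)$, and for fixed $r$ the doubt that it causes can be removed with $O(\log D)$ guessed bits. The product of these two quantities is bounded, so a constant number of bits per pattern suffices.

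The lower bound makes one pattern do the work of about $2^r/\sqrt r$ vertices of a vertex cover. Each vertex receives a set of about $r/2$ positions as its address, and a pattern selects a vertex for every address inside a set of $r-5$ of its wildcards. A theorem on nearly perfect hypergraph matchings shows that, for suitable addresses, almost all of a vertex cover can be cut into such batches.

\subsection{Related Work}

For \PIP{}, Lancia, Mathieson and Moscato~\cite{LMM} prove NP-completeness with $r=9$, membership in $\mathsf{W}^*[5]$ for the parameter $k+r$, and fixed-parameter tractability for $k+|\Sigma|+d+r+|B|$. Here $d$ is the number of symbols in a string that differ from a base symbol. They leave the parameter $k+d+r$ open.

Langerman and Morin~\cite{LM} give $k^{O(\Delta k)}$ algorithms for abstract covering problems of combinatorial dimension $\Delta$. Their search tree applies to patterns. One keeps $k$ patterns, initially empty, and guesses which of them must be enlarged to match an uncovered string. Each is enlarged at most $r+1$ times, so the tree has at most $k^{(r+1)k}$ leaves. Tractability for $k+r$, and with it the open case above, is therefore a consequence of their method. Our concern is the factor $\log k$ in the exponent.

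For covering points by $k$ arbitrary lines, Afshani, Berglin, van Duijn and Nielsen~\cite{ABDN} improve the bound to $(Ck/\log k)^k$ using incidence theorems. Bentert \emph{et al.}~\cite{BFG} give a recent account of this problem and its generalization to hyperplanes. Axis-parallel versions are studied by Estivill-Castro, Heednacram and Suraweera~\cite{EHS}. In dimension $n$, branching on the lines through an uncovered point gives the bound $n^k$. Firman and Spoerhase~\cite{FS} study the hypergraphs that arise from points and axis-parallel flats.

Several of our ingredients have precedents. Guessing a balanced division of a solution and recursing is the divide-and-color scheme of Chen \emph{et al.}~\cite{CKL}. There the solution involves few elements and a random coloring works, whereas our patterns may each cover many strings. Splitting a pattern into $2^r$ pieces, according to where a string agrees with a reference string, is modeled on the wildcard dictionaries of Cole, Gottlieb and Lewenstein~\cite{CGL}. Thin slabs are used as separators in fixed dimension by Fu~\cite{Fu}. In the reduction, merging many choices into one to lower the solution size is a familiar device for \textsc{Set Cover}~\cite{CDL}, and our sliding windows are the usual routes in a de Bruijn graph. Letting a position encode the color of a vertex comes from~\cite{LMM}.

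\section{Preliminaries and Definitions}\label{sec:prelims}

Logarithms have base $2$, and $[m]=\{1,\dots,m\}$. We assume $r\ge1$. For strings $x,y\in\Sigma^n$, let $\diff(x,y)$ be the set of positions at which they differ, and let $\dist(x,y)=|\diff(x,y)|$.

We use the following published results.
\begin{itemize}
\item[(F1)] ETH implies that there is a $\delta>0$ such that \VC{} on graphs with $M$ vertices and maximum degree at most $3$ cannot be decided in time $O(2^{\delta M})$~\cite{IPZ,JS}.
\item[(F2)] (Frankl, R\"odl and Pippenger~\cite{FR,PS}.) For all $W\ge2$ and $\varepsilon>0$ there are $\zeta>0$ and $\Delta_0$ with the following property. Suppose that $\Delta\ge\Delta_0$, that all degrees of a $W$-uniform hypergraph lie in $[(1-\zeta)\Delta,(1+\zeta)\Delta]$, and that any two vertices share at most $\zeta\Delta$ edges. Then some matching covers all but at most an $\varepsilon$ fraction of the vertices.
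\item[(F3)] (McDiarmid~\cite{McD}.) If $X$ is a function of independent variables, and changing the $i$th variable changes $X$ by at most $e_i$, then $\Pr[|X-\mathbb EX|\ge t]\le2\exp(-2t^2/\sum_i e_i^2)$.
\item[(F4)] (Almost independent bits~\cite{NN,AGHP}.) For all $m,t\ge1$ and $0<\varepsilon<1$ there is a multiset $\Omega\subseteq\{0,1\}^m$ of size $(2^tm/\varepsilon)^{O(1)}$ such that any $t$ or fewer coordinates of a uniform element of $\Omega$ are within total variation distance $\varepsilon$ of uniform. It can be listed in time $(2^tm/\varepsilon)^{O(1)}$ and in space polynomial in $m$, $t$ and $\log(1/\varepsilon)$.
\end{itemize}

\begin{definition}[Pattern]
A \emph{pattern} is an element $p$ of $(\Sigma\cup\{\ast\})^n$. Its \emph{wildcards} are the positions in $\wild(p)=\{i: p[i]=\ast\}$. It \emph{contains} a pattern or string $q$ if $p[i]\in\{q[i],\ast\}$ for all $i$. If $p$ contains a string $x$, we say that $p$ \emph{matches} $x$ and write $p\to x$. A set of patterns \emph{covers} a set $X$ of strings if each string of $X$ is matched by one of them.
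\end{definition}

\begin{definition}[Admissible]
Given $B$ and $r$, a pattern is \emph{admissible} if it has at most $r$ wildcards and matches no string of $B$.
\end{definition}

\problem{PI with Large Patterns}{An alphabet $\Sigma$, disjoint sets $G,B\subseteq\Sigma^n$, and integers $k$ and $r$.}{Can $G$ be covered by at most $k$ admissible patterns?}

\begin{definition}[Hull]
The \emph{hull} of a nonempty set $X\subseteq\Sigma^n$ is the pattern that has the common symbol wherever all strings of $X$ agree, and $\ast$ elsewhere.
\end{definition}

Every pattern that matches all of $X$ contains the hull of $X$. Hence one admissible pattern suffices for $X$ exactly when its hull is admissible. If the hull has $j$ wildcards and $x\in X$, then it is also the hull of $x$ and at most $j$ other strings of $X$, one for each wildcard.

\section{Hardness: The Base Must Be Doubly Exponential}\label{sec:hard}

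\begin{theorem}\label{thm:hard}
Assume ETH. There is a constant $\gamma>0$ such that, for every fixed $r\ge11$, \PIP{} cannot be decided in time $2^{\gamma2^rr^{-3/2}k}|I|^{O(1)}$. This holds even if the string length is a constant depending on $r$, and even if the degree of the polynomial may depend on $r$.
\end{theorem}

Fix $r\ge11$. Put $a=r-5$, let $h\ge3$ be an odd integer with $|h-a/2|\le1$, and put
\[
W=\binom ah=\Theta\big(2^r/\sqrt r\big).
\]
Each pattern will stand for $W$ vertices. Lemmas~\ref{lem:pack} and~\ref{lem:batch} cut a vertex cover into batches of this size, and Lemma~\ref{lem:strings} turns batches into patterns.

Let $\mathcal A$ be a family of $h$-sets. A \emph{clique} of $\mathcal A$ is a subfamily consisting of all $W$ of the $h$-subsets of some $a$-set. The \emph{waste} of $\mathcal A$ is the least number of its members left over by a collection of cliques, no two of which share a member.

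\begin{lemma}\label{lem:pack}
For every $\eta>0$ there is a $\mu_0$ such that the following holds for all $\mu\ge\mu_0$ and all $\theta\in[0,1]$. If $\mathcal A$ contains each $h$-subset of $[\mu]$ independently with probability $\theta$, then its expected waste is at most $\eta\binom\mu h$.
\end{lemma}

\begin{proof}
If $\theta\le\eta$, the empty collection suffices. Let $\theta>\eta$. All estimates below are for $\mu\to\infty$ and are uniform in such $\theta$.

For an $h$-set $A$, let $X_A$ count the $a$-sets $Q\supseteq A$ all of whose $h$-subsets other than $A$ are in $\mathcal A$. Its mean is
\[
\Delta=\theta^{W-1}\binom{\mu-h}{a-h}=\Theta(\mu^{a-h}).
\]
For each $j\ge1$ there are $O(\mu^j)$ sets $A'$ of size $h$ with $|A'\setminus A|=j$. Adding or removing one of them changes $X_A$ by at most $\mu^{a-h-j}$. The squares of these bounds sum to $O(\mu^{2(a-h)-1})$.

Take $\zeta$ from (F2) with $\varepsilon=\eta/2$. By (F3), $\Pr[|X_A-\Delta|\ge\zeta\Delta]\le e^{-\Omega(\mu)}$. So with probability $1-o(1)$ every $X_A$ is within $\zeta\Delta$ of $\Delta$.

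Consider the $W$-uniform hypergraph with vertex set $\mathcal A$ whose edges are the cliques. The degree of $A\in\mathcal A$ is $X_A$, and two vertices share at most $\mu^{a-h-1}=o(\Delta)$ edges. By (F2), the waste is at most $\frac\eta2\binom\mu h$ with probability $1-o(1)$. It never exceeds $\binom\mu h$, and the lemma follows.
\end{proof}

We now fix the remaining constants. Take $\delta$ from (F1). Choose $\eta\in(0,1/6)$ so small that the binary entropy of $3\eta$ is at most $\delta/(8h)$. Then choose a prime $\nu$ with
\[
\nu-3\ge\max(a,\mu_0)\qquad\text{and}\qquad\binom{h+3}{2}\Big/\nu\le\eta .
\]
In the construction and its analysis, asymptotic notation refers to $M\to\infty$ with these constants fixed.

\paragraph{The graph}
Let $(\mathfrak G,\kappa_0)$ be an instance of \VC{} with $M$ vertices and maximum degree at most $3$. We may assume that $M$ is large, that $\kappa_0\le M$, and that no vertex is isolated. Orient each edge $vv'$ arbitrarily and replace it by a path $v=t_0,t_1,\dots,t_h=v'$. Call the resulting graph $H$. It has $N\le2hM$ vertices.

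Subdividing an edge twice increases the minimum size of a vertex cover by exactly one~\cite{Pol}. Since $h-1$ is even, $(\mathfrak G,\kappa_0)$ is equivalent to $(H,\kappa)$, where
\[
\kappa=\kappa_0+|E(\mathfrak G)|(h-1)/2\le N .
\]
Give the original vertices color $1$, and color the inner vertices of each path alternately $2$ and $3$. This coloring is proper, and each color class $V_c$ has at least $M/2$ vertices.

\paragraph{Addresses}
Give each original vertex its own sequence of $h$ \emph{slots}. For an oriented edge $vv'$, let $w_1,\dots,w_{2h}$ be the slots of $v$ followed by those of $v'$. The \emph{window} of $t_j$ is $\{w_{j+1},\dots,w_{j+h}\}$. In particular the window of an original vertex is its own set of slots, whichever edge is used.

The window of a neighbor of $t$ has exactly one slot outside the window of $t$. These slots, of which there are at most three, form the \emph{border} of $t$. We pad each border with new private slots until it has exactly three. Each slot lies in the window or border of $O(1)$ vertices.

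Let $\Phi$ be a $2(h+3)$-wise independent family of maps from the slots to $[\nu]$, with uniform marginals. The standard construction from polynomials over a field of characteristic $\nu$ gives such a family in time $M^{O(1)}$. For $\varphi\in\Phi$, the \emph{address} $A(t)$ is the image of the window of $t$, and the \emph{fringe} $F(t)$ is the image of its border. By construction,
\begin{equation}\label{eq:adj}
A(t')\subseteq A(t)\cup F(t)\qquad\text{whenever $t$ and $t'$ are adjacent in $H$.}
\end{equation}

\paragraph{Groups and batches}
For a color $c$ and disjoint sets $F,A\subseteq[\nu]$ with $|F|=3$ and $|A|=h$, the \emph{class} $(c,F,A)$ consists of the vertices with color $c$, fringe $F$ and address $A$. There are $O(1)$ classes. For uniform $\varphi\in\Phi$, a vertex of color $c$ lies in a given class of that color with probability
\[
\pi=3!\,h!/\nu^{h+3}.
\]
It lies in some class exactly when $\varphi$ is injective on its $h+3$ slots, which has probability at least $1-\eta$. So there are at least $(1-\eta)/\pi$ classes of each color.

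Put $m_c=\lfloor\pi|V_c|-M^{2/3}\rfloor$. A \emph{grouping} consists of
\begin{enumerate}
\item a map $\varphi\in\Phi$ under which, for each $c$, every class of color $c$ has at least $m_c$ vertices, and
\item a \emph{shift} $s_{c,F,A}\in\mathbb Z_{m_c}$ for each class.
\end{enumerate}
There are $M^{O(1)}$ groupings, and they can be listed in polynomial time.

Given a grouping, number the first $m_c$ vertices of each class of color $c$ by $\mathbb Z_{m_c}$, following a fixed order of $V(H)$. For $i\in\mathbb Z_{m_c}$, the \emph{group} $u=(c,F,i)$ takes from each class $(c,F,A)$ the vertex numbered $i+s_{c,F,A}$. The groups are disjoint, and $u$ has exactly one vertex with address $A$ for each $h$-set $A\subseteq[\nu]\setminus F$. At most $\eta N+O(M^{2/3})$ vertices belong to no group.

For such a group $u$ and an $a$-set $Q\subseteq[\nu]\setminus F$, the \emph{batch} $(u,Q)$ is the set of the $W$ vertices of $u$ whose addresses are subsets of $Q$.

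\begin{lemma}\label{lem:batch}
If $M$ is large enough, then for every $C\subseteq V(H)$ there is a grouping under which $C$ is a disjoint union of batches and a set $R$ with $|R|\le3\eta N$.
\end{lemma}

\begin{proof}
Choose $\varphi\in\Phi$ uniformly. A class of color $c$ has expected size $\pi|V_c|$, and its intersection with $C$ has expected size $\pi|C\cap V_c|$. Both sizes are sums of indicators, one for each vertex. Two indicators are independent unless their vertices share a slot, so both variances are $O(M)$. By Chebyshev's inequality, some $\varphi$ puts all these $O(1)$ sizes within $M^{2/3}$ of their means.

Fix this $\varphi$. It meets the first condition for a grouping. Let $\theta_c=|C\cap V_c|/|V_c|$. A class of color $c$ has $m_c=\Theta(M)$ numbered vertices and $O(M^{2/3})$ others. So the fraction of its numbered vertices that lie in $C$ is $\theta_c+O(M^{-1/3})$.

Now choose the shifts independently and uniformly, and consider one group $u=(c,F,i)$. Its vertices are independent, and each is uniform among the numbered vertices of its class. There are $|u|=\binom{\nu-3}{h}=O(1)$ of them. Hence the family of addresses of $C\cap u$ is within total variation distance $O(M^{-1/3})$ of the random family of Lemma~\ref{lem:pack}, with ground set $[\nu]\setminus F$ and $\theta=\theta_c$. Its expected waste is therefore at most $(\eta+o(1))|u|$.

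The cliques of this family correspond exactly to the batches contained in $C\cap u$. Summing over the groups, we find shifts for which disjoint batches inside $C$ cover all but $(\eta+o(1))N$ of the grouped vertices of $C$. Let $R$ consist of these remaining vertices and the ungrouped vertices of $C$. Then $|R|\le(2\eta+o(1))N$. None of the error bounds depends on $C$.
\end{proof}

\begin{lemma}\label{lem:strings}
Given a grouping, a set $R\subseteq V(H)$ and an integer $k$, we can construct in polynomial time an instance of \PIP{} with parameters $k$ and $r$ and string length $\nu+3$, which is a \Yes{} instance if and only if some union of at most $k$ batches meets every edge of $H-R$.
\end{lemma}

\begin{proof}
Every grouped vertex lies in a batch, because $\nu-3\ge a$. Suppose that some edge of $H-R$ has no grouped endpoint. Then no union of batches meets it, and we output a \No{} instance: $B=\emptyset$, and $G$ consists of $k+1$ strings that differ pairwise in all $\nu+3>r$ positions. (The inequality holds since $\nu\ge\binom{h+3}{2}/\eta$, and we may assume $k\le N$.) From now on every edge of $H-R$ has a grouped endpoint.

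The strings have three \emph{name positions}, one for each color, followed by $\nu$ \emph{address positions}. The \emph{name} of a vertex is its group, or $0$ if it has none.
\begin{enumerate}
\item $\Sigma$ consists of $0$, $1$ and one further symbol for each group.
\item $G$ has a string $g_{tt'}$ for each edge $tt'$ of $H-R$. The names of $t$ and $t'$ stand in the positions of their colors, and the remaining name position holds $0$. The address positions hold $1$ on $A(t)\cup A(t')$ and $0$ elsewhere.
\item For each batch $(u,Q)$ with $u=(c,F,i)$, the \emph{batch pattern} $p_{u,Q}$ has $u$ in name position $c$ and $\ast$ in the other two. Its address positions hold $\ast$ on $Q\cup F$ and $0$ elsewhere.
\item $B$ consists of all strings of $\Sigma^3\times\{0,1\}^\nu$ that no batch pattern matches.
\end{enumerate}
We have $|B|\le2^\nu|\Sigma|^3$, so the construction takes polynomial time. A batch pattern has $2+a+3=r$ wildcards and is therefore admissible.

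\begin{claim}\label{cl:match}
$p_{u,Q}\to g_{tt'}$ if and only if the batch $(u,Q)$ contains $t$ or $t'$.
\end{claim}

Suppose that the batch contains $t$. Then $g_{tt'}$ has $u$ in name position $c$, and by~\eqref{eq:adj} all its address symbols $1$ lie in $A(t)\cup F(t)\subseteq Q\cup F$. So the pattern matches. Conversely, if the pattern matches, then an endpoint, say $t$, has name $u$, and $A(t)\subseteq Q\cup F$. Addresses in $u$ are disjoint from $F$, so $A(t)\subseteq Q$ and $t$ is in the batch.

In particular every string of $G$ is matched by a batch pattern, so $G\cap B=\emptyset$.

\begin{claim}\label{cl:normal}
Every admissible pattern $p$ that matches a string of $G$ is contained in a batch pattern.
\end{claim}

The address symbols of $p$ are in $\{0,1,\ast\}$. Form a string $x$ from $p$ by replacing $\ast$ with $0$ in the name positions and with $1$ in the address positions. Since $p\to x$, we have $x\notin B$, so some $p_{u,Q}$ with $u=(c,F,i)$ matches $x$. Then $x$ has the symbol $u\ne0$ in name position $c$, and hence so does $p$. Also $x$ has $0$ in every address position outside $Q\cup F$, and hence so does $p$. Thus $p_{u,Q}$ contains $p$.

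By Claim~\ref{cl:normal}, the instance has a solution exactly when at most $k$ batch patterns cover $G$. Claim~\ref{cl:match} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Put $b=\delta W/(8h)$. There is a $\gamma>0$, independent of $r$, with $b\ge\gamma2^rr^{-3/2}$. Suppose that instances with wildcard bound $r$ and length $\nu+3$ can be decided in time $2^{bk}|I|^{O(1)}$.

To decide $(H,\kappa)$, go through all groupings and all $R\subseteq V(H)$ with $|R|\le\min(\kappa,3\eta N)$. For each, decide the instance of Lemma~\ref{lem:strings} with
\[
k=\lfloor(\kappa-|R|)/W\rfloor ,
\]
and accept if any of these is a \Yes{} instance.

If we accept, then $R$ and at most $k$ batches form a vertex cover of $H$ of size at most $|R|+kW\le\kappa$. Conversely, let $C$ be a vertex cover with $|C|\le\kappa$, and take the grouping and the set $R$ from Lemma~\ref{lem:batch}. Then $C\setminus R$ meets every edge of $H-R$ and is a union of $(|C|-|R|)/W\le k$ batches. So we accept.

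By the choice of $\eta$, there are at most $2^{\delta N/(8h)}\le2^{\delta M/4}$ sets $R$. Also $bk\le bN/W\le\delta M/4$. The total time is $2^{\delta M/2}M^{O(1)}$, which contradicts (F1).
\end{proof}

Fixing a sufficiently large $r$ gives the following.

\begin{corollary}\label{cor:hard}
Assume ETH. For no $\varepsilon>0$ and no function $f$ can \PIP{} be decided in time $2^{O(2^{(1-\varepsilon)r}k)}|I|^{f(r)}$. In particular it cannot be decided in time $2^{r^{O(1)}k}|I|^{O(1)}$.
\end{corollary}

\section{Tractability: A Doubly Exponential Base Suffices}\label{sec:easy}

\begin{theorem}\label{thm:alg}
\PIP{} can be solved deterministically in time
\[
2^{O(2^r r\log(2r)\,k)}\,|I|^{O(1)},
\]
where both implied constants are absolute. For fixed $r$ the algorithm uses polynomial space.
\end{theorem}

We first bound the number of strings. This step follows the standard kernels for geometric covering~\cite{LM,ABDN}.

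\begin{lemma}\label{lem:reduce}
Let $k\ge1$. In time $2^{O(r^2k)}|I|^{O(1)}$ we can either correctly answer \No{}, or find $G'\subseteq G$ with $|G'|\le k(k+1)^r$ such that any $k$ or fewer patterns that cover $G'$ also cover $G$.
\end{lemma}

\begin{proof}
Call a set \emph{sparse} if, for each $j\le r$, every pattern with $j$ wildcards matches at most $(k+1)^j$ of its strings. Start with $G'=\emptyset$, scan $G$, and add each string whose addition keeps $G'$ sparse. If $|G'|$ ever exceeds $k(k+1)^r$, then $k$ admissible patterns cannot cover it, and we answer \No{}.

If a pattern shows that $G'\cup\{g\}$ is not sparse, then so does the hull of the strings of $G'\cup\{g\}$ that it matches. It therefore suffices to test the hulls of $g$ with at most $r$ strings of $G'$. There are at most $(|G'|+1)^r=2^{O(r^2k)}$ of these.

Suppose that $g$ was skipped. Then some pattern $q\to g$ with $j$ wildcards, $1\le j\le r$, matches $(k+1)^j$ strings of $G'$. Let $p$ be a pattern that does not contain $q$. The strings matched by both $p$ and $q$, if there are any, are matched by one pattern with fewer than $j$ wildcards. So at most $(k+1)^{j-1}$ of them lie in $G'$. Since $k(k+1)^{j-1}<(k+1)^j$, any cover of $G'$ by at most $k$ patterns has a member that contains $q$. This member matches $g$.
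\end{proof}

Call an integer $j$ \emph{balanced} if $k/3\le j\le2k/3$. For $k\ge2$ there are at least $k/4$ balanced integers. The next lemma is the main step.

\begin{lemma}\label{lem:split}
Let $k\ge2$ and $1\le|G|\le k(k+1)^r$. In time $2^{O(2^rr\log(2r)k)}|I|^{O(1)}$ we can list $2^{O(2^rr\log(2r)k)}$ partitions $(G_1,G_2)$ of $G$, with empty parts allowed, such that the following holds. If $k$ admissible patterns suffice to cover $G$, then for some listed partition and some balanced $j$, at most $j$ admissible patterns cover $G_1$ and at most $k-j$ cover $G_2$.
\end{lemma}

\begin{proof}
We describe the list, and then show that it contains a suitable partition.

\smallskip\noindent\emph{Height functions.}
Join two strings of $G$ if their distance is at most $r$. Number the components of this graph, and let $\comp(x)$ be the number of the component of $x$. Let $L$ be the set of positions that are not constant on some component. Each of them is a difference along an edge of a spanning forest, so $|L|\le r|G|$. Hence the set
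\[
K=\{(i,x[i]) : i\in L,\ x\in G\}
\]
has size at most $r|G|^2=2^{O(rk)}$. Apply (F4) with $t=4rk$ and $\varepsilon=1/(2rk)$ to obtain a multiset $\Omega$ of $2^{O(rk)}$ maps $\sigma:K\to\{0,1\}$. Each $\sigma\in\Omega$ defines a \emph{height function}
\[
f(x)=(n+2r+1)\comp(x)+\sum_{i\in L}\sigma(i,x[i])\qquad(x\in G).
\]
Heights in different components differ by more than $2r$. Within a component we have $|f(x)-f(y)|\le\dist(x,y)$. In particular,
\begin{equation}\label{eq:lip}
|f(x)-f(y)|\le r\qquad\text{if one admissible pattern matches both $x$ and $y$.}
\end{equation}

\smallskip\noindent\emph{The list.}
Put $\Lambda=9r\log(2r)$. For every height function $f$, every \emph{pivot} $\rho\in G$, and every \emph{advice string} of $\lceil2^{r+2}\Lambda k\rceil$ bits, run the following procedure.
\begin{enumerate}
\item Put the strings with $f(g)<f(\rho)-r$ in $G_1$, and those with $f(g)>f(\rho)+r$ in $G_2$. The others form the \emph{slab}.
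\item While the slab has an unassigned string, let $g$ be the first one in the input order, and do the following.
\begin{enumerate}
\item Read one bit of advice, which names a side, $G_1$ or $G_2$.
\item Read $r$ numbers of $\lceil\log(\dist(g,\rho)+1)\rceil$ bits each. Each names one position of $\diff(g,\rho)$ or no position. Let $J$ be the set of positions named.
\item Let $q$ be $g$ with the symbols in $J$ replaced by $\ast$. Assign to the named side every unassigned string that $q$ matches.
\end{enumerate}
\end{enumerate}
If the advice runs out, the run is abandoned. Otherwise it outputs $(G_1,G_2)$. The number of runs and the total time are as stated.

\smallskip
Now let $p_1,\dots,p_k$ be admissible patterns that cover $G$. By discarding and repeating patterns, we may assume that there are exactly $k$ and that each $p_i$ matches some string $x_i\in G$. Define
\[
\lambda(D)=1+r\lceil\log(D+r+1)\rceil,\qquad
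w_f(x,y)=\begin{cases}\lambda(\dist(x,y))&\text{if }|f(x)-f(y)|\le2r,\\0&\text{otherwise.}\end{cases}
\]

\begin{claim}\label{cl:mean}
For all $x,y\in G$, the mean of $w_f(x,y)$ over $\sigma\in\Omega$ is at most $\Lambda$.
\end{claim}

If $x$ and $y$ are in different components, then $w_f(x,y)=0$. Otherwise let $D=\dist(x,y)$. The strings matched by one $p_i$ are pairwise joined, so a shortest path from $x$ to $y$ contains at most two of them. The path thus has at most $2k$ vertices, and $D\le2rk$.

Suppose that $D\ge1$. Then
\[
f(x)-f(y)+D=\sum_{i\in\diff(x,y)}\big(\sigma(i,x[i])+1-\sigma(i,y[i])\big),
\]
and this sum involves $2D\le4rk$ distinct elements of $K$. For fully independent bits it is binomial with $2D$ trials, and takes each value with probability at most $\binom{2D}{D}4^{-D}\le1/\sqrt D$. For uniform $\sigma\in\Omega$ we therefore have
\[
\Pr\big[|f(x)-f(y)|\le2r\big]\le\frac{4r+1}{\sqrt D}+\frac1{2rk}\le\frac{6r}{\sqrt D}.
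\]
Put $\alpha=\max\{1,\sqrt D/(6r)\}$. The probability is at most $1/\alpha$, also when $D=0$, and $D+r+1\le38r^2\alpha^2$. Using $\log38<5.3$ and $(\log\alpha)/\alpha<0.6$, we bound the mean by
\[
\frac{\lambda(D)}{\alpha}\le\frac{r\,(2+\log38+2\log r+2\log\alpha)}{\alpha}\le r\,(8.5+2\log r)\le\Lambda .
\]
This proves Claim~\ref{cl:mean}.

\smallskip
It follows that some height function $f$ satisfies $\sum_{i,j\in[k]}w_f(x_i,x_j)\le\Lambda k^2$. Fix it, and renumber the patterns so that $f(x_1)\le\dots\le f(x_k)$. At least $k/4$ indices are balanced, so some balanced $j$ satisfies
\begin{equation}\label{eq:budget}
\sum_{i\in[k]}w_f(x_i,x_j)\le4\Lambda k .
\end{equation}
Take $\rho=x_j$ as the pivot.

\begin{claim}\label{cl:advice}
For this $f$ and $\rho$, some advice string produces a partition in which $p_1,\dots,p_j$ cover $G_1$ and $p_{j+1},\dots,p_k$ cover $G_2$.
\end{claim}

Suppose that $f(g)<f(\rho)-r$ and $p_i\to g$. Then $f(x_i)<f(x_j)$ by~\eqref{eq:lip}, so $i<j$. In the same way, a string with $f(g)>f(\rho)+r$ is matched only by patterns $p_i$ with $i>j$. So Step~1 places its strings correctly.

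We write the advice as Step~2 proceeds. When it takes up a string $g$, choose an $i$ with $p_i\to g$. Name the side $G_1$ if $i\le j$ and $G_2$ otherwise, and name the set
\[
J=\wild(p_i)\cap\diff(g,\rho).
\]
The resulting pattern $q$ has $\ast$ on $J$, agrees with $\rho$ on $\wild(p_i)\setminus J$, and agrees with $p_i$ elsewhere. This has two consequences. First, $p_i$ contains $q$, so every string assigned in this round is placed correctly. Second, $q$ depends only on $(i,J)$. No unassigned string is matched by $q$ after the round, so the pair $(i,J)$ never recurs. Each $i$ is therefore chosen in at most $2^r$ rounds.

If $i$ is chosen for a string $g$ of the slab, then $|f(x_i)-f(\rho)|\le2r$ by~\eqref{eq:lip}, and $\dist(g,\rho)\le\dist(x_i,\rho)+r$. So the round reads at most $\lambda(\dist(x_i,\rho))=w_f(x_i,\rho)$ bits. By~\eqref{eq:budget}, all rounds together read at most $2^{r+2}\Lambda k$ bits. The advice does not run out, which proves the claim and the lemma.
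\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We recurse on $(G,k)$, keeping $B$ and $r$ fixed. If $G=\emptyset$, answer \Yes{}. Otherwise, if $k=0$ answer \No{}, and if $k=1$ test whether the hull of $G$ is admissible.

For $k\ge2$, apply Lemma~\ref{lem:reduce}, and unless it answers \No{}, apply Lemma~\ref{lem:split} to $G'$. For every listed partition $(G_1,G_2)$ and every balanced $j$, solve $(G_1,j)$ and $(G_2,k-j)$. Answer \Yes{} if both succeed for some choice, and \No{} otherwise.

If both succeed, the union of the two solutions consists of at most $k$ admissible patterns. It covers $G'$, and hence $G$. Conversely, a solution for $G$ covers $G'$, so by Lemma~\ref{lem:split} and induction some choice succeeds.

There is a $\beta=O(2^rr\log(2r))$ such that a call with parameter $k$ makes at most $2^{\beta k}$ recursive calls and does $2^{\beta k}|I|^{O(1)}$ other work. Each recursive call has parameter at most $2k/3$. Since $\sum_{i\ge0}(2/3)^i=3$, the total time is $2^{3\beta k}|I|^{O(1)}$.

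The recursion has depth $O(\log k)$, and the partitions can be generated one at a time. For fixed $r$ an advice string has $O(k)$ bits, so the space is polynomial.
\end{proof}

Theorems~\ref{thm:hard} and~\ref{thm:alg} together answer the question of the introduction.

\begin{corollary}
The constant $c_r$ is finite for every $r$. Under ETH, for all $r\ge11$,
\[
r-\tfrac32\log r-O(1)\;\le\;\log\log c_r\;\le\;r+\log r+\log\log r+O(1).
\]
\end{corollary}

\section{Discussion}

\subsection{The Trade-off Between the Two Parameters}

The factor $2^r$ has the same origin in both bounds. Seen from a reference string, a pattern falls into $2^r$ pieces, one for each set of wildcards at which a matching string departs from the reference. The algorithm pays for each piece separately. The reduction, whose reference is the all-zero address, uses the middle layer of these pieces to select different vertices.

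Up to constant factors, the two available exponents per pattern are $r\log k$, from the search tree, and $2^rr\log(2r)$. The first is linear in $r$ and the second is independent of $k$. By Corollary~\ref{cor:hard}, under ETH no algorithm has both advantages: removing the factor $\log k$ forces an exponential dependence on $r$. Our bound is the smaller one only when $k$ is very large compared with $r$, and we make no claim that the algorithm is practical.

\subsection{Ties to Geometric Covering}

\begin{corollary}
Given a finite set of points in $\mathbb Q^n$, with $n$ part of the input, we can decide in time $2^{O(2^rr\log(2r)k)}|I|^{O(1)}$ whether it can be covered by $k$ axis-parallel flats of dimension at most $r$. For axis-parallel lines the time is $2^{O(k)}|I|^{O(1)}$.
\end{corollary}

\begin{proof}
Let $\Sigma$ be the set of coordinate values that occur, let $G$ be the point set, and let $B=\emptyset$. An axis-parallel flat of dimension $j$ through an input point is a pattern with $j$ wildcards. Apply Theorem~\ref{thm:alg}.
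\end{proof}

The argument does not extend to lines in arbitrary directions. It relies on~\eqref{eq:lip}, that is, on each flat having small Hamming diameter.

\section{Conclusion and Future Directions}

A pattern with at most $r$ wildcards costs a factor that depends on $r$ alone, and under ETH that factor is $2^{2^{r\pm O(\log r)}}$. Three questions remain open.
\begin{itemize}
\item Our reduction uses $B$ to force patterns into the shape of batches. Is a doubly exponential base still necessary when $B=\emptyset$, that is, for covering points by axis-parallel flats?
\item It also uses a large alphabet to name the groups. Over a binary alphabet, can the simple bound $2^{O(2^rk)}$ be improved to $2^{r^{O(1)}k}$?
\item Our two bounds on $\log c_r$ differ by a factor $O(r^{5/2}\log r)$. Is $\log c_r=\Theta(2^r)$ under ETH?
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem{ABDN} P.~Afshani, E.~Berglin, I.~van Duijn and J.~S.~Nielsen. Applications of incidence bounds in point covering problems. In \emph{SoCG}, 2016. arXiv:1603.07282.

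\bibitem{AGHP} N.~Alon, O.~Goldreich, J.~H{\aa}stad and R.~Peralta. Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures \& Algorithms}, 3:289--304, 1992.

\bibitem{BFG} M.~Bentert, F.~V.~Fomin, P.~A.~Golovach, S.~Saha, S.~Seetharaman, K.~Simonov and A.~Upasana. Line cover and related problems. arXiv:2512.17268.

\bibitem{CKL} J.~Chen, J.~Kneis, S.~Lu, D.~M\"olle, S.~Richter, P.~Rossmanith, S.-H.~Sze and F.~Zhang. Randomized divide-and-conquer: improved path, matching, and packing algorithms. \emph{SIAM Journal on Computing}, 38:2526--2547, 2009.

\bibitem{CGL} R.~Cole, L.-A.~Gottlieb and M.~Lewenstein. Dictionary matching and indexing with errors and don't cares. In \emph{STOC}, pages 91--100, 2004.

\bibitem{CDL} M.~Cygan, H.~Dell, D.~Lokshtanov, D.~Marx, J.~Nederlof, Y.~Okamoto, R.~Paturi, S.~Saurabh and M.~Wahlstr\"om. On problems as hard as CNF-SAT. \emph{ACM Transactions on Algorithms}, 12(3), 2016.

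\bibitem{EHS} V.~Estivill-Castro, A.~Heednacram and F.~Suraweera. NP-completeness and FPT results for rectilinear covering problems. \emph{Journal of Universal Computer Science}, 16(5), 2010.

\bibitem{FS} O.~Firman and J.~Spoerhase. Hypergraph representation via axis-aligned point-subspace cover. arXiv:2111.13555.

\bibitem{FR} P.~Frankl and V.~R\"odl. Near perfect coverings in graphs and hypergraphs. \emph{European Journal of Combinatorics}, 6:317--326, 1985.

\bibitem{Fu} B.~Fu. Theory and application of width bounded geometric separators. \emph{Journal of Computer and System Sciences}, 77:379--392, 2011.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63:512--530, 2001.

\bibitem{JS} D.~S.~Johnson and M.~Szegedy. What are the least tractable instances of max independent set? In \emph{SODA}, pages 927--928, 1999.

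\bibitem{LMM} G.~Lancia, L.~Mathieson and P.~Moscato. Separating sets of strings by finding matching patterns is almost always hard. arXiv:1604.03243, 2016.

\bibitem{LM} S.~Langerman and P.~Morin. Covering things with things. \emph{Discrete \& Computational Geometry}, 33:717--729, 2005.

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{NN} J.~Naor and M.~Naor. Small-bias probability spaces: efficient constructions and applications. \emph{SIAM Journal on Computing}, 22:838--856, 1993.

\bibitem{PS} N.~Pippenger and J.~Spencer. Asymptotic behavior of the chromatic index for hypergraphs. \emph{Journal of Combinatorial Theory, Series A}, 51:24--42, 1989.

\bibitem{Pol} S.~Poljak. A note on stable sets and colorings of graphs. \emph{Commentationes Mathematicae Universitatis Carolinae}, 15:307--309, 1974.

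\end{thebibliography}
\end{document}
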